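# Modular Spectra: Training-Free Compression of ReLU MLPs Competes with Optimal Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free methods narrow the MLP blocks of a language model by selecting neurons and refitting the output weights. Their guarantees involve weight norms or activation spectra, and do not say how much better a retrained block could be. We bound this gap for bias-free ReLU MLPs with Gaussian inputs, with no assumption on the weights or the dimensions.

Let $\mathrm{OPT}_k$ be the least error of any width-$k$ approximation to a given MLP of width $n$. For a single output, a gradient-free polynomial-time algorithm finds an MLP of width $(1+\varepsilon)k+O(1)$ with error $\tilde O_\varepsilon(\sqrt{n/k})\,\mathrm{OPT}_k$. For any number of outputs, the same error is attained at width $O(k\log^3 n)$. There is no additive term. Neuron selection alone has no such guarantee: its error follows the power $\mathrm{OPT}_k^{2/3}$, and this exponent is exact. For $k\ge n^{3/5}$, the factor $\sqrt{n/k}$ cannot be improved by any method that keeps the original gates. The algorithms split the MLP into linear modules, each active on a wedge of the input space.

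## 1 Introduction

MLP blocks hold most of the parameters of a large language model, and retraining them after compression is expensive. This has made closed-form compression attractive. MoDeGPT (Lin et al., 2025) poses the problem for each pair of consecutive matrices: find a narrower pair that reconstructs the output of the module. For the linear value-output module, an SVD gives the global optimum. For the MLP, Lin et al. regard the unrestricted problem as intractable, and require the new up matrix to consist of columns of the old one. In their experiments this is competitive with gradient-based methods.

Two questions remain. How much does the restriction to column selection cost? Can any efficient method compete with the unrestricted optimum?

The difficulty is cancellation. A retrained network may use new directions and arbitrarily large weights. Many neurons can imitate one that is far from all of them, so a small error does not obviously say anything about the weights.

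We show that it does. Local statistics of the weights of an $N$-neuron network, summed over all scales, are at most $\tilde O(\sqrt N)$ times the $L^2$ norm of the network, in every dimension. This lets us attach to an MLP a list of singular values whose tail plays the role of the tail in the Eckart–Young theorem. Our contributions are as follows.

- We give a polynomial-time compression whose error is a dimension-free multiple of the unrestricted optimum, for arbitrary weights (Theorem 1). To our knowledge it is the first such guarantee for ReLU MLPs.
- We determine the cost of column selection up to logarithms when $n^{3/5}\le k\le n/30$. It is a factor $\sqrt{n/k}$ if only the gates are selected, and in addition a $2/3$ power if whole neurons are selected (Theorems 2 and 4).
- For a single output we match the width of the optimum up to $1+\varepsilon$ (Theorem 3). At any fixed compression rate, globally optimal retraining then gains at most a polylogarithmic factor in error.

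## 2 Background and Related Work

### 2.1 Related works

**Pruning with guarantees.** Sampling neurons gives an error proportional to a norm of the weights (Barron, 1993). Spectral pruning (Suzuki et al., 2020) and MoDeGPT bound the error through the activation correlation matrix. Wang et al. (2026) obtain width-independent bounds for analytic activations in fixed input dimension. None of these results compares with the best narrow network.

**Optimal narrow networks.** Amani et al. (2022) study compression of networks with random weights. Şimşek et al. (2023) ask whether a narrow student should copy or average the neurons of an orthonormal teacher. Chen et al. (2021) learn a ReLU network from queries in polynomial time when the target itself has width $k$. Polynomial-time learners are also known for positive output weights (Diakonikolas et al., 2026; Zheng, 2026). For general targets, the query algorithm of Diakonikolas et al. (2024) reaches the optimum up to an additive error, in time exponential in $k$.

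**Techniques.** Our rank argument extends the mechanism behind Vybíral's (2020) version of the Schur product theorem. Zhou et al. (2021) used high-degree Hermite test functions to locate student neurons near a separated teacher. We use Whitney's (1934) jets, and we average nearest-point maps in the spirit of Lee and Naor (2005). Our routing combines exponential shifts (Miller et al., 2013), least-element lists (Cohen, 1997) and the entmax map (Peters et al., 2019).

### 2.2 The MLP module

An MLP of width $n$ is a map from $\mathbb R^d$ to $\mathbb R^p$,
$$f(x)=\sum_{i=1}^n a_i\,\mathrm{ReLU}(w_i\cdot x),$$
where the $w_i$ are the columns of the up matrix and the $a_i$ are the rows of the down matrix. The input is $x\sim N(0,\Sigma)$, and $\|f\|^2=\mathbb E|f(x)|^2$. After whitening and rescaling, we assume $\Sigma=I$ and $|w_i|=1$. We put $B=(\sum_i|a_i|^2)^{1/2}$. By homogeneity, our results also hold for every centered elliptical input with finite variance.

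Since $\mathrm{ReLU}(t)=(t+|t|)/2$, the MLP is the orthogonal sum of a linear map of rank at most $n$ and an even part $f_{\rm ev}$. We write even networks symmetrically:
$$h(x)=\sum_{u\in U}a_u|u\cdot x|,\qquad U=-U\subset\mathbb S^{d-1},\quad a_{-u}=a_u .$$
Let $W$ be this set for $f_{\rm ev}$, with repeated directions merged and zero coefficients removed. Thus $|W|\le2n$. Let $\delta$ be the least distance between distinct points of $W$.

A *gate* is a function $\gamma_z(x)=\operatorname{sign}(z\cdot x)$, with $\gamma_0=0$. A *gated unit* is a function $a\,\gamma_z(x)(y\cdot x)$.

### 2.3 Low-rank approximation

**I. Nyström refit.** Once features have been selected, their output weights are found by least squares, as in Lin et al. (2025).

**II. CR sampling** (Barron, 1993; Drineas et al., 2006). Suppose $F=\sum_iF_i$ and $\sum_i\|F_i\|=A$. Draw $t$ terms independently with probabilities $\|F_i\|/A$, rescale each to norm $A$, and average. The mean squared error is at most $A^2/t$. So with probability at least $8/9$,
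$$\text{error}\le 3A/\sqrt t. \tag{1}$$

**III. SVD.** Consider a linear module $\gamma(x)Mx$, where $\gamma$ is scalar and $C_\gamma=\mathbb E[\gamma^2xx^\top]$ is invertible. The SVD $MC_\gamma^{1/2}=\sum_i\sigma_i\alpha_i\beta_i^\top$ splits it into terms $\sigma_i\alpha_i\gamma(x)\beta_i^\top C_\gamma^{-1/2}x$ of norm $\sigma_i$. We write $\|\cdot\|_*$ for the nuclear norm.

## 3 Modular Spectra

### 3.1 Unrestricted reconstruction objective

For $1\le k\le n$, our benchmark is
$$\mathrm{OPT}_k=\inf\{\|f-g\|:\ g\text{ is an MLP of width }k\}.$$
The weights of $g$ are unrestricted.

Throughout, $\ell=\lceil\ln n\rceil+10$. The letters $C,c$ and the symbols $\lesssim,\asymp$ refer to absolute constants. Polynomial time means $\mathrm{poly}(n,d,p,\log(4/\delta))$ real operations, counting an SVD or a scalar root as one operation. Errors can be computed in closed form (Cho and Saul, 2009), so repetition amplifies the success probability of each algorithm.

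### 3.2 Algorithms

**From an MLP to linear modules.** We route each neuron through increasingly coarse gates. Put $\theta_j=2^{-j}$ and $r_j=\theta_j/\ell^2$. Let $j_*$ be the first level with $4\theta_j<\delta$.

Draw independent $\mathrm{Exp}(1)$ priorities $\xi_z$ for $z\in W$. Let $W_j$ consist of the points whose priority is the largest within distance $r_j/(2n)$. For $z\in W_j$ and $w\in\mathbb R^d$, define
$$\beta_z(w)=\xi_z-\ell|w-z|^2/\theta_j^2,\qquad \chi_{j,z}(w)=(\beta_z(w)-\lambda)_+^{\ell},$$
where $\lambda=\lambda_j(w)$ solves
$$(-2-\lambda)_+^\ell+\sum_{z\in W_j}(\beta_z(w)-\lambda)_+^\ell=1. \tag{2}$$
Set $W_{-1}=\{0\}$ and $\chi_{-1,0}\equiv1$.

A *link* is a triple $e=(j,z,z')$ with $0\le j\le j_*$, $z\in W_j$, $z'\in W_{j-1}$ and $|z-z'|<3\theta_j$. It has level $j$, center $z$ and window $\chi_e=\chi_{j,z}\chi_{j-1,z'}$. It is *diagonal* if $z=z'$. For an even network $h$, define
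$$\mu_e(h)=\sum_u\chi_e(u)a_u,\qquad P_e(h)=\sum_u\chi_e(u)a_u(u-z)^\top,$$
$$M_e(h)=\mu_e(h)z^\top+P_e(h),\qquad \omega_e(h)=\theta_j^{3/2}|\mu_e(h)|+\theta_j^{1/2}\|P_e(h)\|_* . \tag{3}$$
When the argument is omitted, it is $f_{\rm ev}$. With probability at least $0.99$ we have the exact identity
$$f_{\rm ev}(x)=\sum_e\big(\gamma_z(x)-\gamma_{z'}(x)\big)M_ex. \tag{4}$$

**Compression by SVD.** Each non-diagonal term of (4) is a linear module. Apply III to each, and pool the singular values into one list $\sigma_1\ge\sigma_2\ge\cdots$. We call this list the *modular spectrum*.

> **Algorithm 1** (target width $m$; put $t=\lfloor m/32\rfloor$)
> 1. Keep the $t$ largest terms of the modular spectrum.
> 2. Draw $t$ of the remaining terms by CR sampling.
> 3. Realize each gated unit as a finite difference of neurons (Lemma 2).
> 4. Add the best rank-$\lfloor m/4\rfloor$ approximation of the linear part of $f$.

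**Theorem 1 (Relative-error MLP compression).** *With probability at least $0.9$,*
$$\sum_{i>C\ell^3k}\sigma_i\le C\ell^8\sqrt n\;\mathrm{OPT}_k .$$
*If $C\ell^3k\le m\le n$, then Algorithm 1 runs in polynomial time and, with probability at least $1/2$, returns an MLP $\hat f$ of width at most $m$ with*
$$\|f-\hat f\|\le C\ell^8\sqrt{n/m}\;\mathrm{OPT}_k .$$

**Compression by selection.** For a set $S$ of original directions, consider the two forms
$$Lx+\sum_{s\in S}\gamma_s(x)M_sx, \tag{G}$$
$$Lx+\sum_{s\in S}\hat a_s\,\mathrm{ReLU}(s\cdot x). \tag{N}$$
Here $L$, $M_s$ and $\hat a_s$ are free. Form (G) selects only the gates. Form (N) is column selection with an added linear term. That term is needed: $\sum_i(\mathrm{ReLU}(x_i)-\mathrm{ReLU}(-x_i))$ has $\mathrm{OPT}_2=0$, but no proper subset of its neurons represents it.

> **Algorithm 2** (parameters $\tau,t$; link weights $\varpi_e=\omega_e$ for (G), and $\varpi_e=\theta_j|\mu_e|$ for (N))
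> 1. Start with $S=\emptyset$. Visit the links with $\varpi_e>\tau$ from the finest level to the coarsest. Add the center $z$ to $S$ if $\operatorname{dist}(z,\pm S)>4\theta_j$.
> 2. Let $\zeta_jz$ be the nearest point of $\pm S$ if one lies within $4\theta_j$, and $z$ otherwise. Put $\zeta_{-1}0=0$. Give each link the new ends $\zeta_jz$ and $\zeta_{j-1}z'$.
> 3. Call a link *internal* if both ends lie in $\pm S\cup\{0\}$. Call it *external* if it is not internal and its ends differ.
> 4. Draw $t$ external links by CR sampling, add their nonzero ends to $S$, and refit.

We try every $\tau\in\{0\}\cup\{\varpi_e\}$ and keep the best result within the width budget. For $0<\varepsilon\le1$, put
$$\varrho=C\varepsilon^{-5}\ell^{11}\sqrt{n/k}.$$

**Theorem 2 (The cost of column selection).** *In polynomial time and with probability at least $1/2$, Algorithm 2 selects at most $(1+\varepsilon)k+C$ directions and achieves the following error.*

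*(a) In form* (G)*, at most $\varrho\,\mathrm{OPT}_k$.*

*(b) In form* (N)*, at most $\varrho\min\{B^{1/3}\mathrm{OPT}_k^{2/3},\ \delta^{-1/2}\mathrm{OPT}_k\}$.*

**Compression by merging.** When $p=1$, each gate in (G) costs at most two neurons. A small tilt reduces this to one, except essentially where the optimum also needs two.

> **Algorithm 3** ($p=1$; parameters $\tau,T,t$)
> 1. Run Steps 1–3 of Algorithm 2 for (G). Write the internal part as $\sum_{s\in S}\gamma_s(x)(y_s\cdot x)$, with $y_s=c_ss+q_s$ and $q_s\perp s$. If $|S|\le1$, go to Step 5.
> 2. Let $s^+$ be the nearest other point of $\pm S$, at distance $\rho_s$. Put $\kappa_s=\min\{|q_s|\rho_s^{1/2},\ |q_s|^{3/2}|c_s|^{-1/2}\}$. Call $s$ *hard* if $\kappa_s>T$.
> 3. Draw independent $X_s$ uniform on $[-T\rho_s^{-3/2},T\rho_s^{-3/2}]$. Add $X_s(\gamma_s-\gamma_{s^+})(s\cdot x)$ to the internal part, and its negative to the external terms. Write the new forms as $y'_s=c'_ss+q'_s$.
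> 4. Put $\bar c_s=\max\{|c_s|,T\rho_s^{-3/2}\}$. Call $s$ *single* if it is not hard, at most $1/\varepsilon$ points $s_1\in S$ have $s_1^+=\pm s$, and $|c'_s|\ge\varepsilon\bar c_s/2$. Replace each single unit by $\operatorname{sign}(c'_s)|y'_s\cdot x|$, and add the difference to the external terms.
> 5. Draw $t$ external terms by CR sampling. Realize the result by neurons and restore the linear part of $f$.

We try every $\tau$ as before, and every $T\in\{0\}\cup\{\kappa_s\}$.

**Theorem 3 (Nearly equal width).** *Let $p=1$. In polynomial time and with probability at least $1/2$, Algorithm 3 returns an MLP $\hat f$ of width at most $(1+\varepsilon)k+C$ with $\|f-\hat f\|\le\varrho\,\mathrm{OPT}_k$.*

## 4 Tightness

**Theorem 4 (Limits of selection).** *Let $n$ be sufficiently large and $n^{3/5}\le k\le m\le n/10$.*

*(a) There is a single-output MLP of width at most $n$ for which every approximant* (G) *with $|S|\le m$ has positive error at least $c\sqrt{n/m}\,\mathrm{OPT}_k$.*

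*(b) For every $\delta_0\in(0,1]$, there is a single-output MLP of width at most $n$ with*
$$\delta\asymp\delta_0,\qquad B\asymp\sqrt n,\qquad \mathrm{OPT}_k\lesssim\delta^{3/2}\sqrt n,$$
*for which every approximant* (N) *with $|S|\le m$ has error at least $c\,\delta n/\sqrt m$.*

In (b), both terms of the minimum in Theorem 2(b) are $O(\delta\sqrt n)$. Taking $m=3k$ shows that both parts of Theorem 2 are sharp up to logarithms for fixed $\varepsilon$. Letting $\delta_0\to0$ shows that the exponent $2/3$ cannot be raised. In particular, neuron selection has no finite approximation ratio, even for fixed $n$ and $k$.

## 5 Conclusion

Under Gaussian inputs, the unrestricted reconstruction problem for a ReLU MLP can be approximated in polynomial time, with a ratio that depends only on the compression rate, up to logarithms. Selecting gates is enough for this. Selecting whole neurons is not, because nearly parallel neurons act together as a linear module. Treating such groups by an SVD restores a relative-error guarantee.

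# Supplementary Material

## A Proofs

### A.1 Notation and elementary facts

The symbol $\partial^i$, with $i\in\{0,1,2\}$, denotes the $i$-th derivative along an arbitrary unit vector. Bounds on $\partial^2$ control mixed derivatives by polarization. Balls $\mathbb B(z,r)$ are open.

Fix $\mathcal E>\mathrm{OPT}_k$ and an MLP $g$ of width $k$ with $\|f-g\|\le\mathcal E$. We prove Theorems 1–3 with $\mathcal E$ in place of $\mathrm{OPT}_k$. The algorithms do not depend on $g$ or $\mathcal E$, so the theorems follow by letting $\mathcal E\downarrow\mathrm{OPT}_k$.

Let $V$ be the symmetric set of directions of $g_{\rm ev}$. Put
$$h=f_{\rm ev}-g_{\rm ev},\qquad U=W\cup V,\qquad N=|U|.$$
Then $\|h\|\le\mathcal E$, $|V|\le2k$ and $N\le4n$.

**Lemma 1.** *If $z$ is a unit vector and $z'$ is a unit vector or $0$, then*
$$\|(\gamma_z-\gamma_{z'})(y\cdot x)\|\lesssim|z-z'|^{1/2}|y|,\qquad \|(\gamma_z-\gamma_{z'})(z\cdot x)\|\lesssim|z-z'|^{3/2}.$$

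*Proof.* The cases $z'\in\{0,\pm z\}$ are clear. Otherwise let $\alpha\lesssim|z-z'|$ be the angle between $z$ and $z'$, and let $x'$ be the projection of $x$ onto their plane. The gates differ on an event of probability $\alpha/\pi$ that is independent of $(|x'|,x-x')$. On this event $|z\cdot x|\le\alpha|x'|$. Both bounds follow. ∎

**Lemma 2.** *Suppose a sum of $b$ gated units and $b'$ terms $a|u\cdot x|$ approximates $f_{\rm ev}$. Then a sum of at most $2b+b'$ terms $a|u\cdot x|$ approximates it with at most twice the error.*

*Proof.* By Lemma 1, for small $\eta$ the quotient $(|(z+\eta y)\cdot x|-|z\cdot x|)/\eta$ is within $O(\eta^{1/2}|y|^{3/2})$ of $\gamma_z(x)(y\cdot x)$. If the original error is positive, take $\eta$ small enough. If it is zero, every kink hyperplane of $f_{\rm ev}$ is among the $b+b'$ given ones, and we use $f_{\rm ev}$ itself. ∎

### A.2 A dimension-free inverse inequality

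In this subsection $a_u$ denotes the coefficients of $h$. A *jet field* $J$ assigns an affine map $J_u:\mathbb R^d\to\mathbb R^p$ to each $u\in U$. Let $\|J\|_\theta$ be the least $M$ such that, for all $u,v\in U$,
$$|J_u(u)|\le M,\qquad\|\nabla J_u\|_{\rm op}\le M/\theta,$$
$$|J_u(v)-J_v(v)|\le M|u-v|^2/\theta^2,\qquad\|\nabla J_u-\nabla J_v\|_{\rm op}\le M|u-v|/\theta^2 .$$
The first-order Taylor polynomials of a function $F$ form the field $\operatorname{jet}F$.

Put $\langle J,h\rangle=\sum_ua_u\cdot J_u(u)$. Let $n_\theta(J)$ count the points of $U$ within distance $\theta$ of $\{u:J_u\ne0\}$. Let $\Phi(\theta)$ be the best constant in
$$|\langle J,h\rangle|\le\Phi(\theta)\,\|J\|_\theta\sqrt{n_\theta(J)} .$$
Clearly $\Phi(\theta)\le\sum_u|a_u|$.

**Proposition 1.** $\displaystyle\sum_{j\ge0}r_j^3\,\Phi(r_j)^2\lesssim\ell^6\|h\|^2$.

*Proof.* We replace a jet field by a smooth function whose pairing with $h$ is controlled by $\|h\|$. The remainder will be small at a finer scale.

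**Step 1: energy.** Let $A_q=\|\sum_ua_u\otimes u^{\otimes q}\|_F^2$. By symmetry, $A_q=0$ for odd $q$. For even $q\ge2$, the squared normalized Hermite coefficient of $|t|$ is $\frac2\pi((q-3)!!)^2/q!\asymp q^{-5/2}$. Hence
$$\|h\|^2\asymp\sum_q(q+1)^{-5/2}A_q.$$
Define
$$Q(s)=\sum_{u,v}(a_u\cdot a_v)e^{-s|u-v|^2/2}=\sum_qe^{-s}\frac{s^q}{q!}A_q .$$
Since $\Gamma(q-3/2)/q!\lesssim q^{-5/2}$ for $q\ge2$, we have $\int_1^\infty s^{-5/2}Q(s)\,ds\lesssim\|h\|^2$. Let $Q_j$ be the minimum of $Q$ on $[r_j^{-2},2r_j^{-2}]$. Then
$$\sum_jr_j^3Q_j\lesssim\|h\|^2. \tag{5}$$

Let $R=2^{j_0}$ be a sufficiently large multiple of $\ell^2$. The implied constants in Steps 2–4 do not depend on $R$. Fix $j$, and put $\theta=r_j$ and $\theta'=\theta/R$. Choose $s$ attaining $Q_{j+j_0}$, and define $\nu$ by
$$s=\frac1{2\nu^2}+\frac1{\theta^2}.$$
Then $\theta'/2\le\nu\le\theta'$. Fix $J\neq0$ with $\|J\|_\theta\le1$, and let $A=\{u:J_u\ne0\}$.

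**Step 2: smoothing.** Let $\pi(y)$ be the point of $U$ nearest to $y$, and let $Z\sim N(0,I)$. Define
$$H_z(w)=e^{-|w-z|^2/(2\theta^2)}J_z(w),\qquad G(w)=\mathbb E\,H_{\pi(w+\nu Z)}(w).$$
Take $u\in U$ and $|w-u|\le\theta'$. Write $y=w+\nu Z$ and $z=\pi(y)$. From $|y-z|\le|y-u|$ we get $|z-u|^2\le2(z-u)\cdot(y-u)$. Therefore
$$|z-u|\le2\theta'+2\nu\max_{v\in U\setminus\{u\}}\frac{|Z\cdot(v-u)|}{|v-u|}. \tag{6}$$
In particular, $\rho=|z-u|+\theta'$ satisfies $(\mathbb E\rho^4)^{1/4}\lesssim\theta'\sqrt\ell$.

For fixed $z$, the function $H_z-J_z$ vanishes to first order at $z$, and its second derivatives are $O(\theta^{-2})$ everywhere. Together with the jet conditions, this gives
$$|\partial^i(H_z-J_u)(w)|\lesssim\rho^{2-i}/\theta^2 .$$
Differentiating the density of $y$ $i$ times in $w$ multiplies it by $\nu^{-i}$ times a Hermite polynomial in one coordinate of $Z$. The Leibniz rule and Cauchy–Schwarz now give
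$$|\partial^i(G-J_u)(w)|\lesssim\ell R^{-2}\theta'^{-i}. \tag{7}$$
It follows that
$$\|J-\operatorname{jet}G\|_{\theta'}\lesssim\ell R^{-2}. \tag{8}$$
Indeed, for pairs with $|u-v|\le\theta'$, use (7) with $i=2$ along the segment, together with the jet conditions on $J$. The remaining conditions follow from (7) with $i\le1$ at the points of $U$.

**Step 3: a rank bound.** The function $\operatorname{dist}(\cdot,A)$ takes at most $N$ values on $U$. So there is a threshold in $[\theta/4,\theta/2]$ whose sublevel set $A'\subset U$ has distance at least $\theta/(8N)$ from $U\setminus A'$.

Let $\phi_w\in L^2(\mathbb R^d)$ be the square root of the $N(w,\nu^2I)$ density. Then $\langle\phi_u,\phi_v\rangle=e^{-|u-v|^2/(8\nu^2)}$. Let $k_w\in\mathcal H$ be the feature map of the kernel $e^{-|u-v|^2/(2\theta^2)}$.

Expanding this kernel in powers of $(u-z)\cdot(v-z)$ shows that
$$k_w\mapsto e^{-|w-z|^2/(2\theta^2)}\big(1,(w-z)/\theta\big)$$
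extends to a linear contraction. Thus $H_z(w)=\mathbf H_zk_w$ for an operator with $\|\mathbf H_z\|_{\rm op}\le\sqrt2$, and $\mathbf H_z=0$ for $z\notin A$.

Let $\mathbf H:L^2(\mathbb R^d;\mathcal H)\to L^2(\mathbb R^d;\mathbb R^p)$ act by $\mathbf H_{\pi(y)}$ at each point $y$. Put $\psi_w=\phi_wk_w$, and let $\Pi$ be the orthogonal projection onto the span of $\{\psi_u:u\in A'\}$. Then
$$G(w)=\int\phi_w\,\mathbf H\psi_w\,dy,\qquad\text{and we define}\qquad\tilde G(w)=\int\phi_w\,\mathbf H\Pi\psi_w\,dy .$$
The two functions agree on $A'$.

The operator $\mathbf M=\sum_u(\phi_ua_u)\psi_u^*$ has $\|\mathbf M\|_{\rm HS}^2=Q(s)$, by the choice of $\nu$. Since $\Pi$ has rank at most $|A'|\le n_\theta(J)$,
$$\Big|\sum_ua_u\cdot\tilde G(u)\Big|=|\langle\mathbf H\Pi,\mathbf M\rangle_{\rm HS}|\le\sqrt{2\,n_\theta(J)\,Q_{j+j_0}} . \tag{9}$$

**Step 4: the remainder.** Let $w$ be within $\theta'$ of $U\setminus A'$, and let $Y=\pi^{-1}(A)$. By (6),
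$$p_w:=\Pr(w+\nu Z\in Y)\le2Ne^{-cR^2}\le(N^{-3}R^{-2})^4 .$$
Cauchy–Schwarz gives $\|1_Y\partial^i\phi_w\|\lesssim\theta'^{-i}p_w^{1/4}$. Also $\|\partial^i\psi_w\|\lesssim\theta'^{-i}$. Because $\mathbf H$ vanishes off $Y$,
$$|\partial^iG(w)|+|\partial^i\tilde G(w)|\lesssim N^{-3}R^{-2}\theta'^{-i}.$$
Hence the fields $1_{U\setminus A'}\operatorname{jet}G$ and $1_{U\setminus A'}\operatorname{jet}\tilde G$ have $\theta'$-norm $O(N^{-1}R^{-2})$. Pairs inside $U\setminus A'$ are handled as in (8), and pairs across the gap cost a factor $O(N^2)$.

Put
$$J'=1_{A'}(J-\operatorname{jet}G),\qquad J''=-1_{U\setminus A'}\operatorname{jet}\tilde G.$$
Then $J_u(u)=\tilde G(u)+J'_u(u)+J''_u(u)$ for every $u\in U$. By (8) and the preceding paragraph,
$$\|J'\|_{\theta'}\lesssim\ell R^{-2},\qquad n_{\theta'}(J')\le n_\theta(J),\qquad\sqrt N\,\|J''\|_{\theta'}\lesssim R^{-2}.$$
With (9), this gives
$$\Phi(r_j)\le\sqrt{2Q_{j+j_0}}+C\ell R^{-2}\,\Phi(r_{j+j_0}).$$

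**Step 5: summation.** The sequence $b_j=r_j^{3/2}\Phi(r_j)$ is square summable because $\Phi$ is bounded. By (5),
$$\|b\|_2\le CR^{3/2}\|h\|+C\ell R^{-1/2}\|b\|_2 .$$
Choose $R\asymp\ell^2$ so that the last coefficient is at most $1/2$. Then $\|b\|_2\lesssim\ell^3\|h\|$. ∎

We apply Proposition 1 to finite families of *windows*. A window has a level $j\ge0$, a unit center $z$, and a nonnegative $C^2$ function $\chi_e$ that vanishes outside $\mathbb B(z,\theta_j)$. We require that the windows of each level satisfy $\sum_e|\partial^i\chi_e|\lesssim r_j^{-i}$. Definition (3) applies to any window.

Say that $u$ is *near* $e$ if $\chi_e(w)>0$ for some $w$ with $|w-u|\le r_j$. The *load* $\mathcal L$ of the family is the number of near pairs $(u,e)$ with $u\in U$.

**Lemma 3.** $\sum_e\omega_e(h)\lesssim\ell^6\sqrt{\mathcal L}\,\|h\|$.

*Proof.* By duality, the sum over level $j$ equals $\langle\operatorname{jet}F_j,h\rangle$, where
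$$F_j(w)=\sum_{e\text{ of level }j}\chi_e(w)\big(\theta_j^{3/2}\alpha_e+\theta_j^{1/2}O_e(w-z)\big)$$
for suitable $|\alpha_e|\le1$ and $\|O_e\|_{\rm op}\le1$. We have $|\partial^iF_j|\lesssim\theta_j^{3/2}r_j^{-i}$, so $\|\operatorname{jet}F_j\|_{r_j}\lesssim\ell^3r_j^{3/2}$.

A nonnegative $C^1$ function has zero gradient wherever it vanishes. So $n_{r_j}(\operatorname{jet}F_j)$ is at most the load $\mathcal L_j$ of level $j$. The total is therefore at most $C\ell^3\sum_jr_j^{3/2}\Phi(r_j)\sqrt{\mathcal L_j}$. Apply Cauchy–Schwarz and Proposition 1. ∎

### A.3 Properties of the routing

For a unit vector $u$, order $W$ by distance from $u$. Let $\Lambda(u)$ be the set of $z$ such that $\xi_z\ge\xi_y-2$ for every earlier $y$.

**Lemma 4.** *We have $\mathbb E|\Lambda(u)|^2\lesssim\ell^2$. On the event $\max_z\xi_z\le\ell-3$, which has probability at least $0.99$, the following hold.*

*(i) $\chi_{j,z}$ vanishes outside $\mathbb B(z,\theta_j)$, and $\sum_z\chi_{j,z}=1$ on $W$.*

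*(ii) $\chi_{j,z}$ is $C^2$, and $\sum_z|\partial^i\chi_{j,z}|\lesssim r_j^{-i}$.*

*(iii) If $\chi_{j,z}(w)>0$ and $|w-u|\le r_j$, then $z\in\Lambda(u)$.*

*Proof.* Suppose the points in positions $i<i'$ both lie in $\Lambda(u)$. Raising their priorities by $2$ and $4$ makes both of them records. This shift multiplies the density by $e^{-6}$, and positions $i,i'$ are both records with probability $1/(ii')$. So the event has probability at most $e^6/(ii')$. Similarly, a single position lies in $\Lambda(u)$ with probability at most $e^2/i$. Summing gives the moment bound. The bound on $\max_z\xi_z$ is a union bound.

From any $y\in W$, step repeatedly to a point of higher priority within distance $r_j/(2n)$. This ends at a point $y^*\in W_j$ with $|y-y^*|\le r_j$ and $\xi_{y^*}\ge\xi_y$. Regard $-2$ as an extra score in (2). Each term of (2) is at most $1$, so $\lambda$ is at least the largest score minus $1$.

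(i) If $\chi_{j,z}(w)>0$, then $\beta_z(w)>-3$, which forces $|w-z|<\theta_j$. For $w\in W$ we have $\beta_{w^*}(w)\ge-1$. Then $\lambda\ge-2$, and the extra term of (2) vanishes.

(ii) The implicit function theorem shows that $\lambda$ is $C^2$. Let $t_z=(\beta_z-\lambda)_+$, including the extra score. Since $\sum t_z^\ell=1$, Hölder's inequality gives
$$1\le\sum t_z^{\ell-1}\le\sum t_z^{\ell-2}\le(2n+1)^{2/\ell}\le e^2 .$$
Where $t_z>0$, we have $|\partial\beta_z|\le2\ell/\theta_j$ and $|\partial^2\beta_z|\le2\ell/\theta_j^2$. Differentiating (2) gives $|\partial\lambda|\lesssim\ell/\theta_j$ and $|\partial^2\lambda|\lesssim\ell^3/\theta_j^2$. Differentiating $t_z^\ell$ and summing gives the bound $C(\ell^2/\theta_j)^i$.

(iii) If $y$ precedes $z$, then $|w-y^*|\le|w-z|+3r_j$. Also $\beta_z(w)\ge\beta_{y^*}(w)-1$. Hence
$$\xi_z\ge\xi_y-1-\ell(6\theta_jr_j+9r_j^2)/\theta_j^2\ge\xi_y-2. \qquad ∎$$

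By (i), $\chi_{j_*,w}(w)=1$ for $w\in W$. Also $\zeta_{j_*}w=w$, since $4\theta_{j_*}<\delta$. So for every function $q$ on $W\cup\{0\}$ with $q(0)=0$, telescoping over the levels gives
$$q(w)=\sum_e\chi_e(w)\big(q(\zeta_jz)-q(\zeta_{j-1}z')\big),\qquad w\in W. \tag{10}$$
Identity (4) is the case $S=\emptyset$ and $q(z)=\gamma_z(x)$, multiplied by $a_w(w\cdot x)$ and summed over $w$.

Call a set of links *thin* if it contains at most one diagonal link with any given center.

**Proposition 2.** *With probability at least $0.9$, the conclusions of Lemma 4 hold and every thin set satisfies*
$$\sum_e\omega_e(h)\le\Gamma:=C\ell^8\sqrt n\,\mathcal E,\qquad\#\{(v,e):v\in V,\ \chi_e(v)>0\}\le K:=C\ell^3k .$$

*Proof.* We have $W_{j-1}\subset W_j$ for $j\ge1$. So a non-diagonal link of level $j\geq1$ satisfies $r_j/(2n)<|z-z'|<3\theta_j$, and each pair $(z,z')$ occurs at $O(\ell)$ levels.

By Lemma 4(iii), a point $u$ is therefore near at most $D(u)=C\ell|\Lambda(u)|^2$ links of any thin set. Since $\mathbb ED(u)\lesssim\ell^3$, Markov's inequality gives $\sum_UD\lesssim\ell^3n$ and $\sum_VD\lesssim\ell^3k$ with probability at least $0.95$. The second bound is the count claimed. The first bounds the load, and Lemma 3 applies. ∎

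We work on this event in A.4–A.6.

### A.4 Proof of Theorem 1: Relative-error MLP compression

For a non-diagonal link, let $C_e=\mathbb E[(\gamma_z-\gamma_{z'})^2xx^\top]$. The modular spectrum consists of the singular values of
$$\bigoplus_eM_eC_e^{1/2}=\bigoplus_eM_e(g_{\rm ev})C_e^{1/2}+\bigoplus_eM_e(h)C_e^{1/2}.$$
Each pair $(v,e)$ with $\chi_e(v)>0$ contributes rank at most one to the first summand. So that summand has rank at most $K$.

Lemma 1 gives $\|C_e^{1/2}\|_{\rm op}\lesssim\theta_j^{1/2}$ and $|C_e^{1/2}z|\lesssim\theta_j^{3/2}$. Thus $\|M_e(h)C_e^{1/2}\|_*\lesssim\omega_e(h)$, and the second summand has nuclear norm $O(\Gamma)$. The Eckart–Young–Mirsky theorem gives $\sum_{i>K}\sigma_i\lesssim\Gamma$.

The hypothesis on $m$ ensures $t\ge K$. By (1), Steps 1 and 2 approximate $f_{\rm ev}$ with error $O(\Gamma/\sqrt t)$. They use $4t$ gated units. By Lemma 2 these become $8t$ absolute values, or $16t\le m/2$ ReLU neurons.

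The linear part of $g$ has rank at most $k$, so Step 4 has error at most $\mathcal E$. It uses at most $m/2$ neurons. ∎

### A.5 Proof of Theorem 2: The cost of column selection

Call a link *touched* if its window is positive somewhere on $V$. An untouched link has the same statistics for $f_{\rm ev}$ and for $h$.

**Lemma 5.** *Suppose the untouched links of every thin set have total weight $\sum_e\varpi_e\le\Gamma'$. Run Steps 1–3 of Algorithm 2 with $\tau=\Gamma'/t$. Then at most $t$ of the accepted links are untouched, $|S|\le k+t$, and the external links have total weight at most $(1+K/t)\Gamma'$.*

*Proof.* Two accepted links of levels $j,j'$ have centers more than $4\max(\theta_j,\theta_{j'})$ apart, even up to sign. So each pair $\pm v\in V$ touches at most one of them. The accepted links form a thin set and each weighs more than $\tau$. Hence at most $t$ of them are untouched.

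If $\varpi_e>\tau$, then $\operatorname{dist}(z,\pm S)\le4\theta_j$. Moreover, either $z'=0$ or $\operatorname{dist}(z',\pm S)\le7\theta_j<4\theta_{j-1}$. So $e$ is internal, and every external link weighs at most $\tau$.

An external diagonal link satisfies $4\theta_j<\operatorname{dist}(z,\pm S)\le8\theta_j$, which determines $j$ from $z$. The external links therefore form a thin set. The untouched ones weigh at most $\Gamma'$ in total, and at most $K$ are touched. ∎

One of the thresholds tried by the algorithm produces the same run as this $\tau$. Take $t=\lceil\varepsilon k\rceil$. After Step 4 there are at most $k+3t$ directions. Rescaling $\varepsilon$ gives the stated count.

*(a)* By (10),
$$f_{\rm ev}(x)=\sum_e\big(\gamma_{\zeta_jz}(x)-\gamma_{\zeta_{j-1}z'}(x)\big)M_ex. \tag{11}$$
Both ends of a link lie within $11\theta_j$ of $z$. By Lemma 1, its term has norm $O(\omega_e)$. Lemma 5 applies with $\Gamma'=\Gamma$. Keep the internal terms and sample the external ones. By (1), the error is at most
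$$C(1+K/t)\,\Gamma'/\sqrt t\ \lesssim\ \varepsilon^{-3/2}\ell^3\,\Gamma'/\sqrt k . \tag{12}$$
The term $Lx$ reproduces the linear part, and refitting cannot increase the error.

*(b)* Taking $q(z)=|z\cdot x|$ in (10) gives
$$f_{\rm ev}(x)=\sum_e\mu_e\big(|\zeta_jz\cdot x|-|\zeta_{j-1}z'\cdot x|\big).$$
Each term has norm $O(\theta_j|\mu_e|)$. On each level, $\sum_e|\mu_e|\le\sum_i|a_i|\le\sqrt nB$.

Split the levels at any $\theta>0$. The untouched links of a thin set then weigh at most
$$\theta^{-1/2}\Gamma+2\theta\sqrt nB .$$
For $\theta=\delta/8$ the second term is absent, since no level is finer. Optimizing over $\theta$, we may take
$$\Gamma'=C\ell^8\sqrt n\,\min\{B^{1/3}\mathcal E^{2/3},\ \delta^{-1/2}\mathcal E\}$$
in (12). The approximant has form (N), because $|s\cdot x|=2\,\mathrm{ReLU}(s\cdot x)-s\cdot x$. ∎

### A.6 Proof of Theorem 3: Nearly equal width

Use $t$, $\tau$ and $S$ from Lemma 5 as in part (a) above. Put
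$$\Gamma_1=(1+K/t)\Gamma,\qquad T=\Gamma_1/t.$$
If $|S|\le1$, then (12) and Lemma 2 suffice. Otherwise $\rho_s\le\sqrt2$ for all $s$.

**Step 1: counting hard gates.** We claim that
$$|S|+\#\{\text{hard gates}\}\le k+O(t). \tag{13}$$
Let $n_s=|V\cap\mathbb B(s,\rho_s/2)|$. These balls and their negatives are disjoint, so $\sum_sn_s\le k$. If $s$ was accepted at level $j$, then $\rho_s>4\theta_j$. By Lemma 5, $n_s\ge1$ for all but $t$ gates. It remains to show that the set $S_0$ of hard gates with $n_s\le1$ has size $O(t)$.

For $s\in S_0$, put $\vartheta_s=T^2/|q_s|^2$. Hardness gives $\vartheta_s<\rho_s$ and $\vartheta_s|c_s|<|q_s|$. Choose $j$ with $\vartheta_s/8<\theta_j\le\vartheta_s/4$. Let $\chi_s$ be a standard bump on $\mathbb B(s,\theta_j)$ that equals $1$ near $s$.

Let $v_s$ be the point of $V$ in this ball if there is one, and $s$ otherwise. Then
$$\operatorname{dist}(y_s,\mathbb Rv_s)\ge|q_s|\sqrt{1-\vartheta_s^2/16}-|c_s|\vartheta_s/4\ge|q_s|/2 .$$
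So some unit vector $b_s\perp v_s$ has $b_s\cdot y_s\ge|q_s|/2$. Define the even function
$$F(w)=\sum_{s\in S_0}\vartheta_s^{1/2}\big(\chi_s(w)-\chi_s(-w)\big)\,b_s\cdot w .$$

This function vanishes on $V$. The windows $\chi_s$ have load at most $N$, and $|b_s\cdot s|\le\vartheta_s$. With $a_w$ the coefficients of $f_{\rm ev}$, Lemma 3 gives
$$\Big|\sum_{w\in W}a_wF(w)\Big|=|\langle\operatorname{jet}F,h\rangle|\lesssim\sum_{s\in S_0}\omega_s(h)\lesssim\Gamma. \tag{14}$$

The summands of $F$ have disjoint supports, and their $i$-th derivatives are $O(\vartheta_s^{3/2-i})$. So $F$ and $\nabla F$ are bounded, and $\nabla F$ is $\frac12$-Hölder, all with absolute constants. On the sphere, put
$$\Psi(z)=\nabla F(z)+\big(F(z)-z\cdot\nabla F(z)\big)z,$$
and put $\Psi(0)=0$. Then $\Psi$ is odd and $\Psi(z)\cdot z=F(z)$. By Taylor's theorem,
$$|\Psi(z')-\Psi(z)|\lesssim|z-z'|^{1/2},\qquad|(\Psi(z')-\Psi(z))\cdot z|\lesssim|z-z'|^{3/2}.$$

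Apply (10) to $\Psi$, take the inner product with $a_ww$, and sum over $W$. The left side is the sum in (14). Each external link contributes $O(\omega_e)$. Comparing with (11), the internal links contribute
$$\sum_{s\in S}\Psi(s)\cdot y_s=\sum_{s\in S_0}\vartheta_s^{1/2}\,b_s\cdot y_s\ge|S_0|\,T/2 .$$
Hence $|S_0|T\lesssim\Gamma_1$, which proves (13).

**Step 2: tilting the other gates.** Replace $T$ by the largest value tried by the algorithm that does not exceed it. The hard gates are unchanged. If now $T=0$, the other gates have $q_s=0$ and are already neurons. So assume $T>0$.

A gate that is not hard satisfies $|q_s|^3\le T^2\bar c_s$. The difference $c'_s-c_s$ is a sum of independent symmetric uniform variables, one of which is $X_s$. Its density is even and nonincreasing on $[0,\infty)$. At a point $x$ it is therefore at most $\min\{\rho_s^{3/2}/(2T),\,1/(2|x|)\}$. It follows that
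$$\Pr(|c'_s|<\varepsilon\bar c_s/2)\le\varepsilon .$$
At most $\varepsilon|S|$ gates are the nearest neighbor of more than $1/\varepsilon$ others. So with probability at least $0.9$, all but $O(t)$ of the gates that are not hard are single.

Let $s$ be single. If $s_1^+=\pm s$, then $\rho_{s_1}\ge\rho_s$, and $X_{s_1}$ changes $q_s$ by at most $T\rho_s^{-1/2}$. Hence
$$|q'_s|^3\lesssim|q_s|^3+\varepsilon^{-3}T^3\rho_s^{-3/2}\lesssim\varepsilon^{-3}T^2\bar c_s\lesssim\varepsilon^{-4}T^2|c'_s| .$$
The replacement in Step 4 of Algorithm 3 turns the gate by an angle $O(|q'_s|/|y'_s|)$. By Lemma 1, the difference has norm
$$O\big(|q'_s|^{3/2}|y'_s|^{-1/2}\big)=O(\varepsilon^{-2}T).$$
Each term added in Step 3 of Algorithm 3 has norm $O(T)$.

**Step 3: error and width.** The external terms now have total norm $O(\Gamma_1+k\varepsilon^{-2}T)=O(\varepsilon^{-3}\Gamma_1)$. By (1), sampling $t$ of them gives error $O(\varepsilon^{-5}\ell^{11}\sqrt{n/k}\,\mathcal E)$.

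Each sampled term consists of at most two gated units. By (13) and Lemma 2, the result is realized by $k+O(t)$ absolute values. Each of these is one ReLU neuron plus a linear function. Since $p=1$, two more neurons supply the total linear correction. Rescaling $\varepsilon$ completes the proof. ∎

### A.7 Proof of Theorem 4: Limits of selection

We describe the even parts. Replacing each $|t|$ by $2\,\mathrm{ReLU}(t)$ adds a linear function. This is free in (G) and (N), and costs a competitor two neurons.

Let $n_0=\lfloor n/3\rfloor$ and $k_0=\lfloor k/4\rfloor$. All variables below are distinct input coordinates, and $\varphi$ is the standard normal density. An error term $O(\cdot)$ attached to a function refers to its $L^2$ norm.

*(a)* Put
$$D_i(\eta)=|x_i+\eta y|+|x_i-\eta y|-2|x_i| .$$
Given $y$, these functions are independent. They have norm $O(\eta^{3/2})$ and conditional mean $2\varphi(0)\eta^2y^2+O(\eta^4)$. So for every $b$ and every $\eta\le1$,
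$$\frac1{b\eta^2}\sum_{i\le b}D_i(\eta)=2\varphi(0)y^2+O\big((b\eta)^{-1/2}+\eta^2\big).$$
Take $\eta=1/m$ and $f_{\rm ev}=\sum_{i\le n_0}D_i(\eta)$. Comparing with a multiple of $\sum_{i\le k_0}D_i(k^{-1/5})$, and using $k\ge n^{3/5}$, gives
$$\mathrm{OPT}_k\lesssim n\eta^2\big(\sqrt{m/n}+k^{-2/5}\big)\lesssim n\eta^2\sqrt{m/n}.$$

Let $I$ index the blocks that contain a selected gate, so $|I|\le m$. Fix an even bounded function $\alpha$ supported in $[-1,1]$, with $\mathbb E\alpha(y)=0$ and $\mathbb E\alpha(y)y^2>0$. Let $\beta$ equal $1$ on $[-\eta,\eta]$, be constant elsewhere, and have Gaussian mean zero. Put
$$\Xi=\alpha(y)\Big(1-\sum_{i\in I}\beta(x_i)\Big).$$
Then $\|\Xi\|^2\lesssim1+m\eta=2$. The function $\Xi$ is even in every coordinate, so it is orthogonal to linear functions.

We claim that $\Xi$ is orthogonal to every gated unit whose gate lies in a block $i\in I$. For a linear factor other than $x_i$ or $y$, this follows from parity. For $x_i$ and $y$, the other terms of $\Xi$ average to zero, leaving $\alpha(y)(1-\beta(x_i))$. On the support of this function the gate equals $\operatorname{sign}x_i$. The factor $y$ then gives zero by parity, and the factor $x_i$ gives zero because $\mathbb E\alpha=0$.

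In particular, $\langle\Xi,D_i\rangle=0$ for $i\in I$. For $i\notin I$ we have $\langle\Xi,D_i\rangle=\mathbb E\,\alpha(y)D_i\gtrsim\eta^2$. So every approximant (G) has error at least $c(n_0-m)\eta^2\gtrsim n\eta^2$.

*(b)* Put
$$D_i(\eta)=|x_0+\delta_0(x_i+\eta y)|-|x_0+\delta_0(x'_i-\eta y)| .$$
Take $\eta=m^{-1/2}$ and $f_{\rm ev}=\sum_{1\le i\le n_0}D_i(\eta)$. Then $\delta\asymp\delta_0$ and $B\asymp\sqrt n$.

Write $|x_0+\delta_0s|=|x_0|+\delta_0s\operatorname{sign}x_0+\Delta(s)$. Since
$$|\Delta(s)|\le2\delta_0|s|\,1\{|x_0|\le\delta_0|s|\},$$
each $\Delta(x_i\pm\eta y)$ has norm $O(\delta_0^{3/2})$.

Let $\bar\Delta(s)=\mathbb E_{x_i}\Delta(x_i+s)$. Then $\bar\Delta'''(s)=2\delta_0\varphi'(x_0/\delta_0+s)$, which has norm $O(\delta_0^{3/2})$ uniformly in $s$. Conditional independence given $(x_0,y)$ and Taylor's theorem give, for every $b$ and every $\eta\le1$,
$$\frac1{b\eta}\sum_{1\le i\le b}D_i(\eta)=\operatorname{sign}(x_0)\cdot(\text{linear})+2y\bar\Delta'(0)+O\Big(\delta_0^{3/2}\Big(\frac1{\eta\sqrt b}+\eta^2\Big)\Big).$$
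Compare $f_{\rm ev}$ with a multiple of $\sum_{1\le i\le k_0}D_i(k^{-1/6})$ plus one gated unit, which is a limit of two neurons. This yields
$$\mathrm{OPT}_k\lesssim\delta_0^{3/2}\big(\sqrt n+nk^{-5/6}\big)\lesssim\delta_0^{3/2}\sqrt n .$$

For an approximant (N), the even part of the residual is $\sum_w\pm c_w|w\cdot x|$. Here $w$ ranges over the $2n_0$ weight vectors above, the signs are those of $f_{\rm ev}$, and $c_w=1$ unless $w$ is selected.

All these vectors have the same length, which is of order one. So the degree-two Hermite component of the residual has norm comparable to $\|\sum_w\pm c_www^\top\|_F$. The row of this matrix indexed by $x_0$ gives
$$\text{error}^2\gtrsim\delta_0^2\Big(\sum_wc_w^2+\frac1m\Big(\sum_wc_w\Big)^2\Big).$$
At least $n_0$ of the $c_w$ equal $1$. Either $|\sum_wc_w|\ge n_0/2$, or the at most $m$ selected coefficients have a sum of modulus at least $n_0/2$. In the second case Cauchy–Schwarz gives $\sum_wc_w^2\ge n_0^2/(4m)$. In both cases the error is at least $c\,\delta_0n/\sqrt m$. ∎

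## B Limitations

**Model.** The theorems concern one bias-free ReLU block and its population error under elliptical inputs. They do not cover biases, SwiGLU, or an arbitrary finite calibration set.

**Constants.** The powers of $\log n$ are large and have not been optimized, so the results are asymptotic. Finite differences can produce large weights. We report no experiments.

**Open questions.** We do not know whether the $\log^3n$ overhead in width can be removed for many outputs. Theorem 4 applies to methods that keep the original gates. It does not exclude a polynomial-time algorithm that beats $\sqrt{n/k}$ by finding new directions.
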